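# A minimax optimal two-sample test in high dimensions using neurons with learned activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sample tests whose discriminator is a single neuron perform well in simulations when the distributions differ along a few hidden directions. We study how much power such tests lose when the dimension $d$ is proportional to the sample size. Suppose that, in an unknown affine coordinate system, each distribution consists of $k$ coordinates with an unknown light-tailed density and $d-k$ independent Gaussian coordinates. We determine the exact minimax exponential rate at which a nonparametrically valid $p$-value can decay. We then prove that one permutation test attains this rate with $k$ neurons and learned activations, without knowing $k$, the densities or the coordinate system. In particular, for one hidden direction, a single neuron detects the difference exactly down to the information-theoretic threshold.

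## 1 Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent samples from distributions $\mathrm P$ and $\mathrm Q$ on $\mathbb R^d$, and put $N=2n$. We wish to test
$$\mathbb H_0:\mathrm P=\mathrm Q\qquad\text{vs.}\qquad \mathbb H_1:\mathrm P\ne\mathrm Q .$$
A $p$-value $p$ is *valid* if $\mathbb P(p\le u)\le u$ for all $u>0$ whenever $\mathrm P=\mathrm Q$, with no further assumption.

Park and Kim (2026) proposed PReLU-TST, which maximizes the difference between the two sample means of one neuron $\phi(\theta^\top x+\mu)$. The activation $\phi$ has two linear pieces and an adjustable slope. They sought a test that is nonparametric and yet powerful against structured alternatives, such as location, scale and XOR alternatives.

Their theory concerns fixed $d$ and gives the same rates for PReLU as for ReLU. Their experiments suggest that the activation is decisive in high dimensions. For a change of scale in one direction with $d=256$, they report power $0.804$ for PReLU and $0.057$ for ReLU. They conclude by suggesting nonparametric activations.

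This raises two questions. How powerful can any valid test be against structured alternatives when $d$ is comparable to $N$? Can so small a discriminator achieve that power? The second question is delicate. In this regime pure noise has markedly non-Gaussian projections (Bickel et al., 2018), so a maximized discriminator overfits by an amount of the same order as the signal.

We answer both questions when $d/N\to1-\delta\in(0,1)$. Following Bahadur (1967), we measure a test by the limit of $-N^{-1}\log p$. Our contributions are as follows.

- We compute the best exponent that a valid test can guarantee against alternatives with $k$ hidden directions and unknown covariance. It is given by a formula involving only $k\times k$ matrices (Theorems 2 and 3).
- We construct a permutation test with learned activations, LA-TST, that attains this exponent for all such alternatives simultaneously. It needs only $k$ neurons (Theorem 2).
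- We obtain a sharp threshold in $N/d$ for every such alternative with $k=1$, and under a non-degeneracy condition for all $k$. Above it LA-TST is consistent. Below it every test of vanishing level has vanishing worst-case power (Theorem 4).

Section 2 gives notation and related works. Section 3 defines the test and states the results, Section 4 treats examples, and Section 5 concludes. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\preceq$ for the positive semidefinite order. Functions of symmetric matrices are defined spectrally. The letter $G$ denotes a standard Gaussian vector or matrix, and $\gamma$ its law. We use the Donsker–Varadhan inequality
$$\mathbb E_\mu f\le \mathrm{KL}(\mu\|\sigma)+\log\mathbb E_\sigma e^f. \tag{DV}$$
For $W\sim\nu$ on $\mathbb R^k$ and $S\succeq0$, let $I_\nu(S)$ be the mutual information between $W$ and $S^{1/2}W+G$. Then
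$$\mathrm{KL}\big(\mathrm{law}(S^{1/2}W+G)\,\|\,\gamma\big)=\tfrac12\mathbb E\,W^\top SW-I_\nu(S). \tag{1}$$

### 2.2 Related Works

Single-neuron integral probability metrics (IPMs) were studied by Paik et al. (2023), Park et al. (2025) and Park and Kim (2026). Permutation and classifier tests are known to be minimax optimal up to constant or logarithmic factors over several nonparametric classes (Kim et al., 2022; Gerber et al., 2023). In the proportional regime, a constant factor in the sample size separates complete success from complete failure. Sharp testing results are available there for Gaussian spiked covariances (Johnstone and Onatski, 2020).

For projection pursuit, Bickel et al. (2018) and Montanari and Zhou (2022) bound the set of projections of a Gaussian cloud. Huang et al. (2026) study which of them can be found efficiently.

Barbier et al. (2019) compute the mutual information in generalized linear models with known link and isotropic design, and Reeves and Pfister (2019) treat the linear case. Our formula is of the same replica-symmetric type. The closest precedent for a maximized statistic attaining an information-theoretic threshold is Jagannath et al. (2020), on tensor PCA. In our problem the null is nonparametric, and both the densities and the covariance are unknown.

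Our proofs use several earlier ideas.

- The activations are of the Thouless–Anderson–Palmer (TAP) type. They are related to the optimal losses of Bean et al. (2013) and Advani and Ganguli (2016), and to TAP free energies for regression (Qiu and Sen, 2022; Celentano et al., 2023; Liu and Yu, 2026).
- For $k=1$, Lemma 6 is the inequality of Gordon (1988) in the exponential form of Stojnic (2013). Our proof for $k>1$ uses an identity in the spirit of Ghirlanda and Guerra (1998). Symmetry of matrix overlaps also appears in Panchenko (2018).
- Lemma 7 uses the nearly orthogonal replicas of Subag (2018), and is applied after a localization in the spirit of Eldan (2020).
- Step 1 of Appendix A.3 is an interpolation of Hamilton–Jacobi type (Mourrat, 2021). Step 5 uses a local second moment, as in Perry et al. (2018).

## 3 LA-TST: two-sample test using learned activations

### 3.1 Motivation

Call a law on $\mathbb R^k$ *regular* if it has a continuous density bounded by $c_1e^{-c_2|w|^2}$ for some $c_1,c_2>0$. Fix $k$ and regular laws $\nu_0\ne\nu_1$. We consider the alternatives
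$$\mathrm P=L_\#\big(\nu_0\otimes\mathcal N(0,I_{d-k})\big),\qquad \mathrm Q=L_\#\big(\nu_1\otimes\mathcal N(0,I_{d-k})\big), \tag{2}$$
where $L_\#$ denotes the image under an unknown invertible affine map $L$ of $\mathbb R^d$. By changing $L$, we may and do assume that $\bar\nu=(\nu_0+\nu_1)/2$ has mean zero and covariance $I$.

The settings L1, L2, L3 and S1 of Park and Kim (2026) have this form with $k=1$. Their settings XOR1 and XOR2 have it with $k=2$.

The natural optimal procedure for (2) would know $\nu_0,\nu_1$ and integrate the likelihood over the hidden directions. We show that a supremum over directions does as well, provided the log-likelihood is replaced by a suitable activation. That activation depends on the alternative and on $d/N$, so we select it from the data.

### 3.2 Definition of LA-TST

Let $U_1,\dots,U_N$ be the pooled sample, with the $X_i$ first. Let $\mathcal V\subset\mathbb R^N$ be the span of the centered columns of the $N\times d$ data matrix. Put
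$$\mathbb W_k=\{Z\in\mathbb R^{N\times k}:\mathbf 1^\top Z=0,\ Z^\top Z=NI\},$$
and let $\mathbb W_k(\mathcal V)$ consist of those $Z\in\mathbb W_k$ whose columns lie in $\mathcal V$. The rows of such a $Z$ are the outputs $z_i=\Theta^\top U_i+\mu$ of $k$ linear neurons, standardized on the pooled sample.

For a pair $\phi=(\phi_0,\phi_1)$ of bounded continuous activations on $\mathbb R^k$, define
$$T_\phi=\sup_{Z\in\mathbb W_k(\mathcal V)}\Big\{\sum_{i\le n}\phi_0(z_i)+\sum_{i>n}\phi_1(z_i)\Big\}, \tag{3}$$
with $T_\phi=0$ if $\dim\mathcal V<k$. When $k=1$ and $\phi_1=-\phi_0$, this is $n$ times a one-sided single-neuron IPM of the whitened data. In general the objective is an IPM term plus a term that ignores the labels.

Let $p_\phi$ be the fraction of permutations of the pooled sample for which (3) is at least its observed value. Fix a list $\phi^{(1)},\phi^{(2)},\dots$ such that, for every $k$, the pairs defined on $\mathbb R^k$ are uniformly dense among pairs of continuous functions vanishing at infinity. Compactly supported piecewise linear functions with rational coefficients will do. For any sequence $J_n\to\infty$, the $p$-value of LA-TST is
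$$p^*=\min_{\ell\le J_n}\ \ell(\ell+1)\,p_{\phi^{(\ell)}} .$$

**Proposition 1.** *The $p$-value $p^*$ is valid and affine invariant.*

Indeed, each $p_\phi$ is valid by exchangeability, $\sum_\ell 1/(\ell(\ell+1))=1$, and $p^*$ depends only on $\mathcal V$.

### 3.3 LA-TST and its theoretical properties

From now on $d/N\to1-\delta\in(0,1)$. Define
$$\kappa_\delta(\nu_0,\nu_1)=\sup_{S\succeq0}\Big\{\frac\delta2\log\det\Big(I+\frac S\delta\Big)-\frac{I_{\nu_0}(S)+I_{\nu_1}(S)}2\Big\},\qquad \Delta_\delta=\kappa_\delta(\nu_0,\nu_1)-\kappa_\delta(\bar\nu,\bar\nu). \tag{4}$$

**Theorem 2 (Exponent of LA-TST).** *Under (2), for every $k$, all regular $\nu_0,\nu_1$ and every sequence of maps $L$,*
$$-N^{-1}\log p^*\to\Delta_\delta\quad\text{in probability}.$$
*The same holds if the list contains only the pairs with $k$ neurons.*

**Theorem 3 (Minimax optimality).** *Let $p$ be any sequence of valid $p$-values, which may depend on $\nu_0$ and $\nu_1$. There is a sequence of maps $L$ such that, under (2),*
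$$\mathbb P\big(-N^{-1}\log p\ge\Delta_\delta+\epsilon\big)\to0\quad\text{for every }\epsilon>0 .$$

Theorem 3 does not require $p$ to be invariant. The Hunt–Stein theorem does not apply to the affine group, a difficulty already present for Hotelling's test (Giri et al., 1963). We instead construct an asymptotically least favorable prior on $L$.

The quantity $\kappa_\delta$ is nondecreasing in $\delta$. Let $\delta_c=\inf\{\delta:\kappa_\delta(\nu_0,\nu_1)>0\}$.

**Theorem 4 (Detection threshold).** *We have $\delta_c<1$.*

*(i) If $\delta<\delta_c$, then for every sequence of tests whose level tends to zero, there is a sequence of maps $L$ along which the power tends to zero.*

*(ii) Suppose that every linear image of $W$ having the same law under $W\sim\nu_0$ and $W\sim\nu_1$ is Gaussian, possibly degenerate. This always holds when $k=1$. If $\delta>\delta_c$, then $\Delta_\delta>0$. In particular, the test $\mathbb I(p^*\le1/N)$ has power tending to one, uniformly in $L$.*

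**Remark 1.** The activations used in the proof are explicit. Up to an approximation and a common quadratic term, they are
$$\phi_j(z)=-\Lambda_j^*(\Gamma^{1/2}z),\qquad \Lambda_j(\lambda)=\log\int e^{\lambda^\top w-w^\top Sw/2}\,\nu_j(dw),\qquad\Gamma=S(\delta I+S)^{-1}, \tag{5}$$
where $\Lambda_j^*$ is the Legendre transform and $S$ ranges over a finite grid.

**Remark 2.** At $\delta=1$ the objective in (4) is the average over $j$ of $\mathrm{KL}(\mathrm{law}(S^{1/2}W+G)\|\mathcal N(0,I+S))$, with $W\sim\nu_j$. Its supremum is the average of $\mathrm{KL}(\nu_j\|\gamma)$. Hence, as $\delta\uparrow1$, the exponent $\Delta_\delta$ tends to the Jensen–Shannon divergence of $\nu_0$ and $\nu_1$, which is the classical exponent in fixed dimension.

## 4 Examples

### 4.1 Location-based shifts

If $\nu_0$ and $\nu_1$ have different means, the objective in (4) has a positive directional derivative at $S=0$. Thus $\delta_c=0$, and in the settings L1, L2 and L3 any limiting ratio $N/d>1$ suffices.

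### 4.2 Scale-based changes

Let $k=1$, and let $\nu_0,\nu_1$ be centered Gaussians with variances $1\mp\rho$. The objective is
$$\tfrac\delta2\log(1+s/\delta)-\tfrac14\log\big(1+2s+(1-\rho^2)s^2\big).$$
For $s>0$ its derivative has the sign of $1+\rho^2/(1+(1-\rho^2)s)-1/\delta$. Hence $\delta_c=1/(1+\rho^2)$, and the threshold is $N/d=1+\rho^{-2}$. This agrees with the transition for the largest root of a spiked $F$-matrix (Johnstone and Onatski, 2020).

### 4.3 XOR-type structures

In XOR1 the two laws are bivariate Gaussians with correlations $\pm\rho$. After a rotation their covariances are $\operatorname{diag}(1\pm\rho,1\mp\rho)$, and
$$I_{\nu_0}(S)+I_{\nu_1}(S)=\tfrac12\log\Big[\big(1+\operatorname{tr}S+(1-\rho^2)\det S\big)^2-\rho^2(S_{11}-S_{22})^2\Big].$$
For given eigenvalues this is smallest when $S$ is diagonal. The problem then splits into two copies of the previous one. Theorem 4(ii) applies, so the threshold is again $N/d=1+\rho^{-2}$. It equals $26$ at the value $\rho=0.2$ used by Park and Kim.

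## 5 Conclusions

With learned activations, $k$ neurons attain the exact minimax exponent against alternatives with $k$ hidden directions. At the level of this exponent, neither the small discriminator nor ignorance of the densities has any cost.

Validity needs no assumptions, but the power results assume fixed $k$, light tails, a Gaussian background and $N>d$. They concern the exact supremum (3) and exact permutation $p$-values, and we make no claim of computational efficiency. It would be interesting to find the best exponent attainable in polynomial time, and to remove the condition in Theorem 4(ii) by identifying the threshold when the two laws share a non-Gaussian component.

## Appendix A Proofs

### A.1 The planted subspace model

Throughout, $k$ is fixed, $\mathbb W=\mathbb W_k$ and $M=N-1-d$, so that $M/N\to\delta$. Under $\mathbb P_0$, the space $\mathcal V$ is a uniformly distributed $d$-dimensional subspace of $\mathbf 1^\perp$. This is its law for Gaussian data with $\mathrm P=\mathrm Q$.

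We allow a more general alternative, for which $N$ need not be even. A *design* consists of the following.

- Finitely many regular laws $\nu_j$ with densities $p_j$, and weights $\pi_j>0$ summing to one, such that $\sum_j\pi_j\nu_j$ has mean zero and covariance $I$.
- A type $j(i)$ for each $i\le N$, with the frequency of type $j$ tending to $\pi_j$. For functions indexed by types, a subscript $i$ means $j(i)$.
- A random $W\in\mathbb R^{N\times k}$ whose $i$-th row has law $\nu_{j(i)}$, and whose joint density is at most $(N+1)\prod_ip_i(w_i)$.

Under $\mathbb P_1$, the space $\mathcal V$ is spanned by the centered columns of $W$ and of an independent $N\times(d-k)$ Gaussian matrix. Put
$$\bar I(S)=\sum_j\pi_jI_{\nu_j}(S),\qquad\kappa_\delta=\sup_{S\succeq0}\big\{\tfrac\delta2\log\det(I+S/\delta)-\bar I(S)\big\}.$$
For a tuple $\phi=(\phi_j)$, let $T_\phi=\sup_{Z\in\mathbb W(\mathcal V)}\sum_i\phi_i(z_i)$.

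Let $\widehat W\in\mathbb W$ be $W$ centered and multiplied by the inverse square root of its sample covariance. If $W$ is standard Gaussian, then $\widehat W$ and $\mathcal V$ are uniform, and given $\mathcal V$ the frame $\widehat W$ has the uniform law $\sigma_{\mathcal V}$ on $\mathbb W(\mathcal V)$. The law of $\mathcal V$ given $\widehat W$ does not depend on the design. So, if $\widehat W$ has density $\ell$ with respect to the uniform law on $\mathbb W$, the likelihood ratio of $\mathcal V$ is
$$\mathcal L=\frac{d\mathbb P_1}{d\mathbb P_0}=\int\ell\,d\sigma_{\mathcal V}.$$

Let $\mathcal E$ be the event that the sample mean and covariance of $W$ are within $\eta_N$ of $0$ and $I$. By Bernstein's inequality and the density bound, $\mathbb P_1(\mathcal E)\to1$ if $\eta_N\to0$ slowly enough. On $\mathcal E$ we have $|W-\widehat W|=o(\sqrt N)$. By uniform integrability, $\mathbb E|W-\widehat W|^2=o(N)$. Let $\ell_{\mathcal E}$ and $\mathcal L_{\mathcal E}=\int\ell_{\mathcal E}\,d\sigma_{\mathcal V}$ be the corresponding densities for the law restricted to $\mathcal E$.

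**Proposition 5.** *For every design:*

*(a) $N^{-1}\log\mathcal L\to\kappa_\delta$ in $L^1(\mathbb P_1)$.*

*(b) For every $\epsilon>0$ there are finitely many tuples $\phi$ of continuous functions with finite limits at infinity such that, with $\mathbb P_1$-probability tending to one, one of them satisfies*
$$T_\phi-\log\mathbb E_0e^{T_\phi}\ge N(\kappa_\delta-\epsilon).$$

*(c) If the rows of $W$ are independent and $\kappa_{\delta'}=0$ for some $\delta'\in(\delta,1)$, then $\mathcal L$ is bounded in $\mathbb P_1$-probability.*

### A.2 Two lemmas on random subspaces

The first lemma bounds the overfitting of $k$ neurons under $\mathbb P_0$. For $c\ge0$ define
$$b(c)=\frac{c^2}2+\min_{x>0}\Big\{cx-\frac{1-x^2}2-\log x\Big\}.$$
This function is smooth. If $c=(1-v)/\sqrt v$ with $v\in(0,1]$, the minimizer is $\sqrt v$, and
$$b(c)=\frac{1-v}{2v}-\frac12\log v,\qquad c\,b'(c)=\frac{1-v}v. \tag{6}$$

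**Lemma 6.** *Let $C\succ0$ be a fixed $k\times k$ matrix, and let $\Phi:\mathbb W\to\mathbb R$ be $O(\sqrt N)$-Lipschitz. Then*
$$\log\mathbb E_0\exp\Big(\sup_{\mathbb W(\mathcal V)}\Phi\Big)\le\log\mathbb E\exp\Big(\sup_{Z\in\mathbb W}\{\Phi(Z)+\sqrt\delta\langle G,ZC\rangle\}\Big)-\delta N\operatorname{tr}b(C)+o(N).$$

*Proof.* Let $B$, $G$, $G'$ be independent standard Gaussian matrices of sizes $M\times N$, $N\times k$ and $M\times k$. We realize $\mathcal V$ as $\mathbf 1^\perp\cap\ker B$. Put $C_N=\sqrt{\delta N}\,C$ and $\beta=N^{1/5}$. Let $\mathcal N$ be an $N^{-3}$-net of $\mathbb W/\sqrt N$ with $\log|\mathcal N|=O(N\log N)$.

Let $\varrho(Y)=\operatorname{tr}(Y^\top Y+I)^{1/2}$. This function is smooth and dominates the nuclear norm, and its gradient has operator norm at most one. For $O\in\mathcal N$ and $t\in[0,1]$ set
$$H_t(O)=\Phi(\sqrt NO)+\sqrt{1-t}\,\langle G,OC_N\rangle-\varrho\big((\sqrt t\,BO+\sqrt{1-t}\,G')C_N\big),$$
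$$F_t=\beta^{-1}\log\sum_{O\in\mathcal N}e^{\beta H_t(O)},\qquad\vartheta(t)=\log\mathbb Ee^{F_t}.$$

*Endpoints.* By rotation invariance, $\|B\|_{\rm op}$ is independent of $\mathcal V$. Restrict to $\|B\|_{\rm op}\le N$ and round a maximizer of $\Phi$ to the net. This gives
$$\vartheta(1)\ge\log\mathbb E_0\exp\Big(\sup_{\mathbb W(\mathcal V)}\Phi\Big)-O(1).$$
Next, $\vartheta(0)$ is at most the first term on the right side of the lemma, plus $\log\mathbb Ee^{-\varrho(G'C_N)}+\beta^{-1}\log|\mathcal N|$.

With $P=(G'^\top G'/M)^{1/2}$ we have $\varrho(G'C_N)\ge\sqrt{\delta NM}\operatorname{tr}(PC)$. By Cramér's theorem, $P^2$ satisfies a large deviation principle at speed $M$ with rate $\frac12(\operatorname{tr}P^2-k)-\log\det P$. Varadhan's upper bound gives
$$\limsup\frac1M\log\mathbb Ee^{-\varrho(G'C_N)}\le\sup_{P\succ0}\Big\{-\operatorname{tr}(PC)+\frac{k-\operatorname{tr}P^2}2+\log\det P\Big\}=\frac{\operatorname{tr}C^2}2-\operatorname{tr}b(C).$$
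The equality holds because the objective is concave and its stationary point solves $P^{-1}-P=C$. It remains to prove
$$\vartheta(1)\le\vartheta(0)-\tfrac12\operatorname{tr}C_N^2+o(N). \tag{7}$$

*The derivative.* Let $\mathbb E'$ denote expectation when $(B,G,G')$ is reweighted by $e^{F_t}/\mathbb Ee^{F_t}$, and $O_1,O_2,O_3$ are then drawn independently with probabilities proportional to $e^{\beta H_t}$. Let $D_a$ be the gradient of $\varrho$ at the argument appearing in $H_t(O_a)$, and let $R=O_1^\top O_2$.

Regard $e^{F_t}$ as a function of the blocks $\sqrt tB$, $\sqrt{1-t}\,G'$ and $\sqrt{1-t}\,G$. The derivative of its mean is half the mean of its Laplacian in the first block minus its Laplacians in the other two. After division by $\mathbb Ee^{F_t}$, each block contributes
$$\mathbb E'\big[\Delta H_t(O_1)+\beta|\nabla H_t(O_1)|^2-(\beta-1)\langle\nabla H_t(O_1),\nabla H_t(O_2)\rangle\big].$$
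The terms $\Delta H_t$ cancel because $O^\top O=I$. With $T=C_ND_1^\top D_2C_N$, the three inner products of gradients are $\langle T,R\rangle$, $\langle T,I\rangle$ and $\langle C_N^2,R\rangle$. Their signed sum is $\langle C_N^2-T,I-R\rangle-\operatorname{tr}C_N^2$, which equals $-\operatorname{tr}C_N^2$ when $O_1=O_2$. Therefore
$$\vartheta'(t)=-\tfrac12\operatorname{tr}C_N^2-\tfrac{\beta-1}2\,\mathbb E'\langle C_N^2-T,\,I-R\rangle .$$
The symmetric parts of $C_N^2-T$ and $I-R$ are positive semidefinite, so their inner product is nonnegative. Only the antisymmetric parts remain, and
$$\vartheta'(t)\le-\tfrac12\operatorname{tr}C_N^2+O(\beta N)\,\mathbb E'|R-R^\top|. \tag{8}$$

*The overlap is nearly symmetric.* Put $X_a=\sqrt{1-t}\,O_aC_N$. For a matrix-valued function $f$ of $O_1,\dots,O_r$, Gaussian integration by parts gives
$$\mathbb E'\langle G,f\rangle=\mathbb E'\big\langle\beta(X_1+\dots+X_r)-(r\beta-1)X_{r+1},\,f\big\rangle. \tag{9}$$
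Fix an antisymmetric $k\times k$ matrix $J$, and let $\xi=\langle GJ,X_1\rangle$. Replacing $G$ by $Ge^{sJ}$ does not change $\mathbb Ee^{F_t}$. Differentiating twice at $s=0$ yields
$$\mathbb E'\big[(\mathbb E'[\xi\mid B,G,G'])^2+\beta\operatorname{Var}'(\xi\mid B,G,G')\big]=\mathbb E'\langle G,X_1J^\top J\rangle .$$
Since $\beta\ge1$, identity (9) with $r=1$ gives $\mathbb E'\xi^2=O(\beta(1-t)N)$.

Let $a_{12}=\langle X_2J,X_1\rangle$, and similarly for other indices, so that $a_{21}=-a_{12}$ and $a_{11}=0$. Expanding $\mathbb E'(a_{12}+a_{23}+a_{31})^2\ge0$ gives $\mathbb E'a_{12}a_{13}\le\frac12\mathbb E'a_{12}^2$. By (9) with $r=2$ and $f=a_{12}X_1J^\top$,
$$\mathbb E'a_{12}\xi=\beta\,\mathbb E'a_{12}^2-(2\beta-1)\,\mathbb E'a_{12}a_{13}\ge\tfrac12\mathbb E'a_{12}^2 .$$
By Cauchy–Schwarz, $\mathbb E'a_{12}^2\le4\,\mathbb E'\xi^2$.

Now $a_{12}=(1-t)\delta N\langle J,CR^\top C\rangle$, and $C$ is invertible. Letting $J$ run over a basis, we get $\mathbb E'|R-R^\top|^2=O(\beta/((1-t)N))$. The error in (8) therefore integrates to $O(\beta^{3/2}\sqrt N)=o(N)$, which proves (7). ∎

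For the second lemma, let $\gamma_{\mathcal V}$ be the law of an $N\times k$ matrix whose columns are independent isotropic Gaussians in $\mathcal V$, each with expected squared norm $N$. Given $c_0$, call a probability measure $\mu$ on $\mathcal V^k$ *spread* if independent $u,u'\sim\mu$ satisfy $|u|^2\le c_0N$ almost surely and
$$\mathbb E|u^\top u/N-I|^2+\mathbb E|u^\top u'/N|^2\le c_0N^{-1/2}.$$

**Lemma 7.** *Fix $c_0,\epsilon,a>0$ and a $k\times k$ matrix $K\succ0$. For large $N$, outside an event of $\mathbb P_0$-probability at most $e^{-aN}$, every spread $\mu$ and all $c_0$-Lipschitz functions $g_1,\dots,g_N$ on $\mathbb R^k$ satisfy*
$$\mathbb E_\mu\sum_ig_i(u_i)\le\mathrm{KL}(\mu\|\gamma_{\mathcal V})+D(g)+\epsilon N,$$
*where*
$$D(g)=\sum_i\log\int e^{g_i(x)-x^\top Kx/2}dx+\frac N2\big(\operatorname{tr}K-k\log(2\pi e)\big).$$

*Proof.* We may assume $g_i(0)=0$. By the Arzelà–Ascoli theorem, for any $\eta>0$ there is a finite family $\mathcal G$ of such functions that approximates each of them within $\eta(1+|x|^2)$, and each corresponding log-integral within $\eta$. Since $|u|^2\le c_0N$, it suffices to treat $g\in\mathcal G^N$.

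Fix an integer $r$. Let $\mathcal B$ be the set of $N\times rk$ matrices $\mathbf u=(u^1,\dots,u^r)$ with $|\mathbf u^\top\mathbf u/N-I|\le N^{-1/8}$. Put
$$\Xi(\mathbf u)=\sum_{l\le r}\sum_ig_i(u_i^l)-rD(g),\qquad J_g=\int_{\mathcal B}e^{\Xi}\,d\gamma_{\mathcal V}^{\otimes r}.$$
After averaging over $\mathcal V$, the standardization $\widehat{\mathbf u}$ is uniform on $\mathbb W_{rk}$. On $\mathcal B$ we have $\Xi(\mathbf u)=\Xi(\widehat{\mathbf u})+o(N)$. Hence $\mathbb E_0J_g\le e^{o(N)}\mathbb Ee^{\Xi(\widehat G)}$, where $G$ is an $N\times rk$ standard Gaussian matrix.

The frame $\widehat G$ is independent of the sample mean and covariance of $G$. These are within $N^{-1/8}$ of $0$ and $I$ with probability tending to one. On that event,
$$\Xi(\widehat G)=\Xi(G)-\frac12\sum_{l,i}(G_i^l)^\top(K-I)G_i^l+\frac{rN}2\operatorname{tr}(K-I)+o(N).$$
By the definition of $D(g)$, the exponential of the right side, without the error term, has mean one. So $\mathbb E_0J_g\le e^{o(N)}$ uniformly in $g$. By Markov's inequality and a union bound, outside an event of probability $e^{-aN}$,
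$$\log(1+J_g)\le(a+1+\log|\mathcal G|)N\qquad\text{for all }g\in\mathcal G^N.$$

If $\mu$ is spread, then $\mu^{\otimes r}(\mathcal B)=1-o(1)$ and $|\Xi|=O(N)$ on the support of $\mu^{\otimes r}$, uniformly in $\mu$. Applying (DV) to $\Xi\,\mathbb I_{\mathcal B}$ gives
$$r\Big(\mathbb E_\mu\sum_ig_i(u_i)-D(g)\Big)\le r\,\mathrm{KL}(\mu\|\gamma_{\mathcal V})+\log(1+J_g)+o(N).$$
Divide by $r$, having chosen $r$ large. ∎

### A.3 Proof of Proposition 5

With $\Lambda_j$ as in (5), the function $e^{\Lambda_j(S^{1/2}x)}$ is the density of $S^{1/2}W+G$, for $W\sim\nu_j$, with respect to $\gamma$.

**Step 1: $\mathbb E_1\log\mathcal L\ge N\kappa_\delta-o(N)$.**

Fix $S\succeq0$ and put $A=S/\delta$. Given $W$, let $b_1,b_2,\dots$ be independent standard Gaussian vectors in the orthogonal complement, within $\mathbf 1^\perp$, of the columns of $\widehat W$. Let $Y_t=\sqrt t\,\widehat WA^{1/2}+G$. Denote by $F(l,t)$ the KL divergence of the law of $(b_1,\dots,b_l,Y_t)$ from the standard Gaussian law on $(\mathbf 1^\perp)^l\times\mathbb R^{N\times k}$.

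The orthogonal complement of $b_1,\dots,b_M$ in $\mathbf 1^\perp$ has the law of $\mathcal V$. Under both laws being compared, these vectors are determined by three independent objects: this complement, a uniform orthonormal basis of their span, and their Gram matrix. The Gram matrix is Wishart with $N-1-k$ or $N-1$ degrees of freedom, respectively. By Bartlett's decomposition, the divergence between these Wishart laws is
$$\sum_{a=d+1}^{N-1}\mathrm{KL}(\chi^2_{a-k}\|\chi^2_a)=O(M/d).$$
Thus
$$F(M,0)=\mathbb E_1\log\mathcal L+O(1). \tag{10}$$

Let $m$ and $\Pi$ be the conditional means of $\widehat W$ and $\widehat W\widehat W^\top/N$ given $(b_1,\dots,b_l,Y_t)$. Put $q(l,t)=\mathbb E\operatorname{tr}(Am^\top m)/N$. This quantity is nondecreasing in $t$ and lies in $[0,\operatorname{tr}A]$. The identity $\frac d{dt}I(X;\sqrt tX+G)=\frac12\mathbb E|X-\mathbb E[X\mid\sqrt tX+G]|^2$ of Guo et al. (2005), together with (1), gives $\partial_tF=Nq/2$.

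Conditionally, $b_{l+1}$ is centered with covariance $I-\Pi$ on $\mathbf 1^\perp$. Gaussians maximize entropy for a given covariance. So, with $h(x)=-x-\log(1-x)$,
$$F(l+1,t)-F(l,t)\ge\tfrac12\mathbb E\operatorname{tr}h(\Pi). \tag{11}$$
Since $\Pi\succeq mm^\top/N$, we have $\operatorname{tr}h(\Pi)\ge\operatorname{tr}h(m^\top m/N)$. Apply $\log\det X\le\operatorname{tr}X-k$ to $X=(I+A)(I-m^\top m/N)$, whose eigenvalues are nonnegative. It shows that (11) is at least $\frac12(q(l,t)-c_A)$, where $c_A=\operatorname{tr}A-\log\det(I+A)$.

Let $t_l=s+(M-l)/N$. Then
$$F(l+1,t_{l+1})-F(l,t_l)\ge-\tfrac12c_A-\tfrac12\big(q(l,t_l)-q(l,t_{l+1})\big).$$
By monotonicity, the average of the last difference over $s\in[0,N^{-1/2}]$ is at most $N^{-1/2}\operatorname{tr}A$. Sum over $l<M$ and use $0\le\partial_tF\le N\operatorname{tr}A$. We obtain
$$F(M,0)\ge F(0,\delta)-\tfrac12Mc_A-o(N).$$

By (DV), $F(0,\delta)\ge\mathbb E\sum_i\Lambda_i(S\widehat W_i+S^{1/2}G_i)$. Each $\Lambda_j$ is convex with at most quadratic growth, so its gradient grows at most linearly. We may therefore replace $\widehat W$ by $W$ at a cost $o(N)$. By (1),
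$$F(0,\delta)\ge N\big(\tfrac12\operatorname{tr}S-\bar I(S)\big)-o(N).$$
Combining these bounds with (10) and optimizing over $S$ proves the claim.

**Step 2: the activations and their null moments.**

Fix $\tau>0$ so small that $p_j(w)e^{\tau|w|^2/2}\to0$ at infinity for all $j$. Let $\epsilon\in(0,1/3)$. Approximate this function uniformly by a nonnegative, compactly supported Lipschitz function, add a small constant, and normalize. We obtain probability densities $\tilde p_j=e^{f_j(w)-\tau|w|^2/2}$ such that $f_j$ is Lipschitz and constant outside a compact set, and
$$p_j\le e^\epsilon\tilde p_j,\qquad|\tilde p_j-p_j|\le\epsilon e^{-\tau|w|^2/2}. \tag{12}$$
In particular, $\sup f_j$ is bounded above independently of $\epsilon$. Define $\tilde\Lambda_j$ from $\tilde p_j$ as in (5).

For $S\succ0$, put $V=(I+S/\delta)^{-1}$, $\Gamma=I-V$ and $C=\Gamma V^{-1/2}$. These matrices commute, and $\sqrt\delta\,C=\Gamma^{1/2}S^{1/2}$. Define
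$$\phi_j(z)=\inf_\lambda\log\int\exp\Big(f_j(\Gamma^{1/2}z+x)+\lambda^\top x-\tfrac12x^\top(S+\tau I)x\Big)dx. \tag{13}$$
At the minimizing $\lambda$ the tilted law of $x$ is centered. Integration by parts then gives $\lambda=-\mathbb E\nabla f_j$, so $|\lambda|\le\operatorname{Lip}f_j$. The function $\phi_j$ is Lipschitz, and by dominated convergence it has a finite limit at infinity.

Completing the square in (13) gives
$$\phi_j(z)=\tfrac12z^\top\Gamma(S+\tau I)z-\tilde\Lambda_j^*(\Gamma^{1/2}z).$$
The quadratic term has a constant sum over the rows of any $Z\in\mathbb W$. Hence $T_\phi$ differs by a deterministic constant from
$$T_S=\sup_{Z\in\mathbb W(\mathcal V)}\Big\{-\sum_i\tilde\Lambda_i^*(\Gamma^{1/2}z_i)\Big\}+\frac N2\big(\operatorname{tr}S-\delta\log\det V\big).$$
By (6), the last term equals $\delta N\operatorname{tr}b(C)$.

For $y\ge1$, apply Lemma 6 with $\Phi=-y\sum_i\tilde\Lambda_i^*(\Gamma^{1/2}z_i)$ and the matrix $yC$. By the Fenchel inequality, the supremum on its right side is at most $y\sum_i\tilde\Lambda_i(S^{1/2}G_i)$. Therefore
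$$\log\mathbb E_0e^{yT_S}\le N\tilde\psi_S(y)+o(N), \tag{14}$$
where
$$\tilde\psi_S(y)=\sum_j\pi_j\log\mathbb Ee^{y\tilde\Lambda_j(S^{1/2}G)}+\delta\operatorname{tr}\big(y\,b(C)-b(yC)\big).$$
Let $\psi_S$ be the same expression with $\Lambda_j$ in place of $\tilde\Lambda_j$. Then $\psi_S(1)=\tilde\psi_S(1)=0$. By (1) and (6),
$$\psi_S'(1)=\tfrac\delta2\log\det(I+S/\delta)-\bar I(S)\le\kappa_\delta .$$

Suppose $S\preceq s_0I$, and put $r_0=s_0/(s_0+\tau)<1$. Evaluated at $S^{1/2}x$, Gaussian integration and (12) give
$$e^{\Lambda_j}=O\big(e^{r_0|x|^2/2}\big),\qquad|e^{\tilde\Lambda_j}-e^{\Lambda_j}|=O\big(\epsilon e^{r_0|x|^2/2}\big),$$
and Jensen's inequality gives $\Lambda_j\ge-O(1+|x|)$. Fix $y_0\in(1,1/r_0)$. Then $\psi_S''$ is bounded on $[1,y_0]$ uniformly in $S$, and $\tilde\psi_S-\psi_S=O(\epsilon)$ there. Hence
$$\tilde\psi_S(y)\le(y-1)\kappa_\delta+c_3(y-1)^2+c_3\epsilon\qquad(1\le y\le y_0), \tag{15}$$
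where $c_3$ may depend on $s_0$, but not on $\epsilon$ or $S$.

**Step 3: the neurons dominate the likelihood ratio.**

We show that there is $s_0$, independent of $\epsilon$, with the following property. For some finite set $\mathcal S\subset\{S:0\prec S\preceq s_0I\}$,
$$\mathbb P_1\Big(\log\mathcal L\le\max_{S\in\mathcal S}T_S+3\epsilon N\Big)\to1. \tag{16}$$

Let
$$H(w)=\sum_if_i(w_i)+\tfrac{Nk}2(1-\tau+\log2\pi).$$
On $\mathbb W$, this is the logarithm of the density of $\prod_i\tilde p_i$ with respect to $\gamma$. Let $\Omega=\{w:|w^\top w/N-I|\le N^{-1/4}\}$, and for $x\in\mathcal V^k$ put
$$\Psi(x)=\log\int_\Omega e^{H(w)+\langle x,w\rangle}\gamma_{\mathcal V}(dw).$$
By (12) and the definition of $\mathcal E$, we have $\ell_{\mathcal E}\le e^{H+\epsilon N+o(N)}$. Under $\gamma_{\mathcal V}$, the standardization of $w$ has law $\sigma_{\mathcal V}$ and is independent of $w^\top w$, and $\gamma_{\mathcal V}(\Omega)\to1$. Hence $\log\mathcal L_{\mathcal E}\le\Psi(0)+\epsilon N+o(N)$.

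Moreover, $\mathbb P_1(\mathcal L>2\mathcal L_{\mathcal E})\le2\mathbb P_1(\mathcal E^c)$ and $\mathbb P_1(\mathcal L<e^{-\epsilon N})\le e^{-\epsilon N}$. So, with $\mathbb P_1$-probability tending to one,
$$\log\mathcal L\le\Psi(0)+2\epsilon N\qquad\text{and}\qquad\Psi(0)\ge-N. \tag{17}$$
On this event $\mathcal L\le e^{O(N)}$. By taking $a$ large, we may therefore also assume the conclusion of Lemma 7 for any finite set of matrices $K$.

*Localization.* Let $x$ maximize $\Psi(x)-\sqrt N|x|^2/2$. Let $\mu$ be the corresponding tilted probability measure on $\Omega$, with mean $m$. The first- and second-order conditions give $m=\sqrt Nx$ and $\operatorname{Cov}(\mu)\preceq\sqrt N\,I$. Consequently
$$\mathbb E_\mu H-\mathrm{KL}(\mu\|\gamma_{\mathcal V})=\Psi(x)-\langle x,m\rangle\ge\Psi(0)-\frac{|m|^2}{2\sqrt N}=\Psi(0)-O(\sqrt N). \tag{18}$$

For $w\sim\mu$ put
$$\Gamma'=m^\top m/N,\qquad V'=\mathbb E(w-m)^\top(w-m)/N,\qquad u=(w-m)V'^{-1/2},$$
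and let $\mu'$ be the law of $u$. Then $\Gamma'+V'=I+o(1)$. Since $\mathbb E|w|^2=Nk+o(N)$ and $\mathbb E|u|^2=Nk$, the change of variables formula gives
$$\mathrm{KL}(\mu\|\gamma_{\mathcal V})=\mathrm{KL}(\mu'\|\gamma_{\mathcal V})-\tfrac d2\log\det V'+o(N). \tag{19}$$
The upper bound on $H/N$ does not depend on $\epsilon$. Thus (17)–(19) imply $V'\succeq2v_0I$ for some $v_0>0$ independent of $\epsilon$. We take $s_0=\delta/v_0$.

By the covariance bound, every entry of $m^\top(w-m)$ has second moment $O(N^{3/2})$. The same holds for $(w'-m)^\top(w-m)$, where $w'$ is an independent copy of $w$. Together with the definition of $\Omega$, this shows that $\mu'$ is spread.

*Comparison with $T_S$.* Write $m=Z\Gamma'^{1/2}$ with $Z\in\mathbb W(\mathcal V)$, so that $w=Z\Gamma'^{1/2}+uV'^{1/2}$. By compactness, a sufficiently fine finite set $\mathcal S$ contains a matrix $S$ with $(\Gamma,V)$ close to $(\Gamma',V')$. We choose it so that replacing $(\Gamma',V')$ by $(\Gamma,V)$ changes $\mathbb E_\mu H+\frac d2\log\det V'$ by at most $\epsilon N/3$.

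Let $\lambda_i$ be the minimizer in (13) at $z_i$, and put
$$g_i(x)=f_i(\Gamma^{1/2}z_i+V^{1/2}x)+\lambda_i^\top V^{1/2}x,\qquad K=V^{1/2}(S+\tau I)V^{1/2}.$$
The linear terms contribute nothing to $\mathbb E_{\mu'}\sum_ig_i(u_i)$, because $u$ is centered. Also
$$\log\int e^{g_i(x)-x^\top Kx/2}dx=\phi_i(z_i)-\tfrac12\log\det V.$$
Lemma 7 with error $\epsilon/3$, combined with (18) and (19), now gives
$$\Psi(0)\le\sum_i\phi_i(z_i)-\frac{N-d}2\log\det V+\frac N2\Big(\operatorname{tr}\big((S+\tau I)V\big)-\tau k\Big)+\frac{2\epsilon N}3+o(N).$$
Finally, $\sum_i\phi_i(z_i)=\frac N2\operatorname{tr}((S+\tau I)\Gamma)-\sum_i\tilde\Lambda_i^*(\Gamma^{1/2}z_i)$ and $\Gamma+V=I$. So the right side is at most $T_S+\epsilon N$ for large $N$. With (17), this proves (16).

**Step 4: proof of (a) and (b).**

Let $\kappa'>\kappa_\delta$ and $T=\max_{\mathcal S}T_S$. For $y\in(1,y_0]$,
$$\mathbb P_1\big(N\kappa'\le\log\mathcal L\le T+3\epsilon N\big)\le e^{-(y-1)N\kappa'+3y\epsilon N}\,\mathbb E_0e^{yT}.$$
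First choose $y$ with $c_3(y-1)<(\kappa'-\kappa_\delta)/2$, and then choose $\epsilon$ small. By (14) and (15) the right side tends to zero. With (16), we get $\mathbb P_1(\log\mathcal L\ge N\kappa')\to0$.

The function $x\mapsto x(\log x-c)_+$ is convex, so its mean at a likelihood ratio does not increase when we pass from $W$ to $\mathcal V$. The log-likelihood ratio of $W$ with respect to $\gamma$ is at most $O(N)+|W|^2/2$, and $|W|^2/N\to k$ in $L^1$. Hence $\mathbb E_1(N^{-1}\log\mathcal L-c_4)_+\to0$ for a large constant $c_4$.

It follows that $\mathbb E_1(N^{-1}\log\mathcal L-\kappa_\delta)_+\to0$. Together with Step 1, this proves (a). Part (b) follows from (a), (16), and (14) at $y=1$.

**Step 5: proof of (c).**

Let $\Sigma_j$ be the covariance of $\nu_j$. We use the expansion
$$I_{\nu_j}(tS)=\tfrac t2\operatorname{tr}(S\Sigma_j)-\tfrac{t^2}4\operatorname{tr}(S\Sigma_jS\Sigma_j)+o(t^2)\qquad(t\downarrow0)$$
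(Guo et al., 2005; Payaró and Palomar, 2009). At first order, $\kappa_{\delta'}=0$ forces $\sum_j\pi_j\Sigma_j\succeq I$, so every $\nu_j$ is centered. At second order it gives
$$\delta'\sum_j\pi_j\operatorname{tr}(X^\top\Sigma_jX\Sigma_j)\le|X|^2 \tag{20}$$
for $X\succeq0$.

This extends to every $k\times k$ matrix $X$. Write its singular value decomposition as $X=\sum_as_au_av_a^\top$. Then
$$\operatorname{tr}(X^\top\Sigma X\Sigma)=\sum_{a,b}s_as_b(u_a^\top\Sigma u_b)(v_a^\top\Sigma v_b),$$
which is at most the average of the same expression at $\sum_as_au_au_a^\top$ and at $\sum_as_av_av_a^\top$.

Since all means vanish, we may add to $\mathcal E$ the requirement that the sample mean has norm at most $N^{-1/4}$.

Apply (a) and (10) at codimension $\lfloor\delta'N\rfloor$. This gives $F(\lfloor\delta'N\rfloor,0)=o(N)$. By (11), the increments of $F(\cdot,0)$ are at least $\frac14\mathbb E\operatorname{tr}\Pi^2$, which is nondecreasing in $l$ by Jensen's inequality. Thus $\mathbb E\operatorname{tr}\Pi^2\to0$ at $l=M$. Equivalently, if $W'$ is drawn independently from the conditional law of $W$ given $\mathcal V$, then $\mathbb E|\widehat W^\top\widehat W'/N|^2\to0$.

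For $\eta>0$ put
$$\mathcal L_{\rm loc}=\int\mathbb I\big(|\widehat W^\top w|\le\eta N\big)\,\ell_{\mathcal E}(w)\,\sigma_{\mathcal V}(dw).$$
The ratio $\mathcal L_{\rm loc}/\mathcal L$ is the conditional probability that $W'$ satisfies $\mathcal E$ and $|\widehat W^\top\widehat W'|\le\eta N$. It therefore tends to one in probability. So it suffices to bound $\mathbb E_1[\mathbb I_{\mathcal E}\mathcal L_{\rm loc}]$.

The $k\times k$ corner $R$ of a Haar orthogonal matrix of order $a\ge2k$ has density proportional to $\det(I-R^\top R)^{(a-2k-1)/2}$, and the normalizing factor increases with $a$. Given $W$, draw $\mathcal V$ and then $w\sim\sigma_{\mathcal V}$. The law of $w$ is invariant under orthogonal maps of $\mathbf 1^\perp$ fixing $\widehat W$. Its density on $\mathbb W$ is therefore the ratio of the corner densities for $a=d$ and $a=N-1$, evaluated at $R=\widehat W^\top w/N$. This ratio is at most $\det(I-R^\top R)^{-M/2}$.

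Let $W''$ be an independent copy of $W$, and put $R=\widehat W^\top\widehat W''/N$. We have shown that
$$\mathbb E_1[\mathbb I_{\mathcal E}\mathcal L_{\rm loc}]\le\mathbb E\Big[\mathbb I\big(W,W''\text{ satisfy }\mathcal E,\ |R|\le\eta\big)\exp\frac{M|R|^2}{2(1-\eta^2)}\Big]. \tag{21}$$
Let $\zeta=|W^\top W''|/N$. On the event in (21), for large $N$, we have $\zeta\le2\eta$ and $|R|^2\le(1+\eta)\zeta^2+O(1/N)$.

For $|X|=1$, the variable $\langle X,W^\top W''\rangle$ is a sum of independent centered subexponential terms. By (20) its variance is at most $N(1/\delta'+o(1))$. Fix $\delta''\in(\delta,\delta')$. Bernstein's inequality and a finite net of matrices $X$ give, for small $\eta$,
$$\mathbb P(\zeta\ge x)=O\big(e^{-\delta''Nx^2/2}\big)\qquad(0\le x\le2\eta).$$
If also $\delta/(1-\eta)<\delta''$, then (21) is bounded. ∎

### A.4 Proofs of Theorems 2, 3 and 4

We use two designs. The *labelled design* has independent rows, $n$ from $\nu_0$ and $n$ from $\nu_1$. The *shuffled design* permutes these rows uniformly. Its rows have law $\bar\nu$, and its joint law is at most $2^N\binom Nn^{-1}\bar\nu^{\otimes N}\le(N+1)\bar\nu^{\otimes N}$.

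Denote the two likelihood ratios by $\mathcal L$ and $\bar{\mathcal L}$. Any permutation-invariant statistic, such as $\bar{\mathcal L}$, has the same law under both designs.

*Proof of Theorem 3.* Draw the two samples from (2) with $L$ equal to the identity. Add $d+1$ independent auxiliary points from $\mathcal N(0,I_k/\delta)\otimes\mathcal N(0,I_{d-k})$. Let $L$ be the affine map sending the auxiliary points to $0,e_1,\dots,e_d$, and give the statistician the images of the $N$ original points. Conditionally on $L$, these data follow (2).

Let $\mathcal V\subset\mathbb R^{N+d+1}$ be the centered column span of all $N+d+1$ points. Each coordinate of the transformed points is the unique element of $\mathcal V+\mathbb R\mathbf 1$ with prescribed last $d+1$ entries. So the data are a function of $\mathcal V$.

The augmented sample has $(2-\delta+o(1))N$ rows, and $\mathcal V$ has codimension $N$ in $\mathbf 1^\perp$. The first $k$ coordinates have limiting pooled covariance $I/(\delta(2-\delta))$. Rescaling them does not change $\mathcal V$ and produces a design. At codimension $tN$, its constant $\kappa$, multiplied by $2-\delta$, equals
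$$\sup_{S\succeq0}\Big\{\frac t2\log\det\Big(I+\frac S{t\delta}\Big)-\frac{1-\delta}2\log\det\Big(I+\frac S\delta\Big)-\frac{I_{\nu_0}(S)+I_{\nu_1}(S)}2\Big\}. \tag{22}$$
At $t=1$ this is exactly $\kappa_\delta(\nu_0,\nu_1)$. If the first $N$ rows are shuffled, it is $\kappa_\delta(\bar\nu,\bar\nu)$. Proposition 5(a) therefore shows that the augmented likelihood ratios satisfy
$$N^{-1}\log(\mathcal L/\bar{\mathcal L})\to\Delta_\delta\quad\text{in }\mathbb P_1\text{-probability}.$$

Under shuffling, the law of the data given $L$ is at most $N+1$ times a null law. Validity thus implies that $\{p\le u\}$ has probability at most $(N+1)u$ under shuffling. Hence
$$\mathbb P_1\big(p\le e^{-N(\Delta_\delta+2\epsilon)}\big)\le\mathbb P_1\big(\mathcal L>e^{N(\Delta_\delta+\epsilon)}\bar{\mathcal L}\big)+(N+1)e^{-N\epsilon}\to0 .$$
This remains true for some sequence $\epsilon_N\to0$. For each $N$, choose a map $L$ at which the conditional probability is at most its average. ∎

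*Proof of Theorem 2.* The law of $p^*$ does not depend on $L$. Theorem 3 therefore gives the upper bound on $-N^{-1}\log p^*$.

For the lower bound we use the designs without auxiliary points. Let $A_\phi$ be the average of $e^{T_\phi}$ over all permutations of the pooled sample. Markov's inequality gives $p_\phi\le A_\phi e^{-T_\phi}$. Since $A_\phi/\bar{\mathcal L}$ is permutation invariant,
$$\mathbb E_1[A_\phi/\bar{\mathcal L}]\le\mathbb E_0A_\phi=\mathbb E_0e^{T_\phi}.$$
So, for each fixed $\phi$, with probability tending to one,
$$-\log p_\phi\ge T_\phi-\log\mathbb E_0e^{T_\phi}-\log\bar{\mathcal L}-\epsilon N .$$

Take the finitely many pairs given by Proposition 5(b). After subtracting constants, each is within $\epsilon$ of a listed pair on $\mathbb R^k$. This replacement changes $T_\phi-\log\mathbb E_0e^{T_\phi}$ by at most $2\epsilon N$. Proposition 5(a) gives $N^{-1}\log\bar{\mathcal L}\to\kappa_\delta(\bar\nu,\bar\nu)$. The weights $\ell(\ell+1)$ of the chosen pairs do not depend on $N$. Therefore
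$$-N^{-1}\log p^*\ge\Delta_\delta-5\epsilon$$
with probability tending to one. ∎

*Proof of Theorem 4.* The difference $I_{\bar\nu}(S)-\frac12(I_{\nu_0}(S)+I_{\nu_1}(S))$ is the mutual information between the label and $S^{1/2}W+G$. It is positive unless $S^{1/2}W$ has the same law under $\nu_0$ and $\nu_1$. Also $I_{\bar\nu}(S)\le\frac12\log\det(I+S)$. Taking $S=I$ and $\delta$ close to one shows that $\delta_c<1$.

(i) Choose $\eta>0$ with $\delta_1=(1+\eta)\delta<\delta_c$. For $x\ge0$ let $g(t)=t\log(1+x/t)$. Then
$$g'(t)=\int_0^x\frac{u}{(t+u)^2}\,du,$$
so $g$ is concave and $g'(1+\eta)\ge g'(1)/(1+\eta)^2$. With $t=1+\delta\eta/(1+\eta)^2<2-\delta$, it follows that
$$g(t)-(1-\delta)g(1)\le\delta\,g(1+\eta).$$
Apply this to the eigenvalues of $S/\delta$. It shows that (22), at this value $t>1$, is at most $\kappa_{\delta_1}(\nu_0,\nu_1)=0$.

By Proposition 5(c), the augmented likelihood ratio $\mathcal L$ is bounded in $\mathbb P_1$-probability. The law $\mathbb P_0$ arises when all $N+d+1$ points are standard Gaussian, so under $\mathbb P_0$ the data follow a mixture of null laws. A test of level $\alpha_N\to0$ therefore has average power at most
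$$\mathbb P_1\big(\mathcal L>\alpha_N^{-1/2}\big)+\alpha_N^{1/2}\to0.$$
Choose $L$ at which the power is at most its average.

(ii) We have $\kappa_\delta(\nu_0,\nu_1)>0$, so we may assume $\kappa_\delta(\bar\nu,\bar\nu)>0$. The orthogonal projections of $\bar\nu$ have uniformly bounded densities. Projecting onto the eigenvectors of $S$ with eigenvalues $s_a\ge1$ gives
$$I_{\bar\nu}(S)\ge\tfrac12\sum_a(\log s_a)_+-O(1).$$
Since $\delta<1$, the supremum defining $\kappa_\delta(\bar\nu,\bar\nu)$ is attained at some $S$.

Suppose that $S^{1/2}W$ had the same law under $\nu_0$ and $\nu_1$. It would then be Gaussian, so that
$$I_{\bar\nu}(S)=\tfrac12\log\det(I+S)\ge\tfrac\delta2\log\det(I+S/\delta).$$
This contradicts $\kappa_\delta(\bar\nu,\bar\nu)>0$. Hence
$$\Delta_\delta\ge I_{\bar\nu}(S)-\tfrac12\big(I_{\nu_0}(S)+I_{\nu_1}(S)\big)>0,$$
and Theorem 2 completes the proof. ∎
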